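\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Pf}{\mathbb{P}_{\mathrm{fail}}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{constraint}[theorem]{Constraint}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

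\title{Simultaneous Rational Function Codes:\\
Decoding Hybrid Errors without the Interleaving Loss,\\
with Multiplicities and Poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simultaneous rational function code encodes $\ell$ fractions over $\F_q$, with numerators of degree less than $d_f$ and a common denominator of degree less than $d_g$, by evaluations of total multiplicity $L$. Let $N=L-d_f-d_g+1$. Abbondati, Guerrini and Lebreton correct $t_r$ random errors together with $t_u$ fixed errors when $t_r\le\frac{\ell}{\ell+1}(N-2t_u)$.

We replace the factor $\ell/(\ell+1)$ by an arbitrarily small additive loss. For each fixed $\eps>0$, we give a deterministic quasi-linear time decoder that succeeds when $t_r+2t_u\le N-\eps L$, except with probability $O_\eps(q^{-c\ell L})$, where $c=c(\eps)>0$. This holds for every finite field, every $\ell\ge1$, and arbitrary multiplicities and poles. If $q^\ell>2$, the condition is optimal up to $\eps L$ plus three times the largest multiplicity. In characteristic at least $L$, we also list decode from $N-\eps L$ arbitrary errors, in time polynomial in $q^\ell$. The results are asymptotic: the constants depending on $\eps$ are very large.
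\end{abstract}

\section{Introduction}

The solution of a nonsingular linear system over $\F_q[x]$ is a vector of fractions $(f_1/g,\dots,f_\ell/g)$. Its computation can be distributed: node $j$ solves the system modulo $(x-\alpha_j)^{\lambda_j}$, and a central node interpolates the answers. If some answers are wrong, the central node has to decode a \emph{simultaneous rational function} (SRF) code. The exponents $\lambda_j$ are the \emph{multiplicities}, and the points $\alpha_j$ where $g$ vanishes are the \emph{poles}.

\paragraph{Context of this paper}
Suppose that $\deg f_i<d_f$ and $\deg g<d_g$, and put
\[
L=\sum_j\lambda_j,\qquad N=L-d_f-d_g+1 .
\]
The minimal distance of the code is at least $N+1$. In the \emph{hybrid}, or semi-adversarial, model there are $t_u$ errors fixed by an adversary and $t_r$ errors with random values. The decoder knows the positions of neither kind. If it could erase the random errors, classical decoding would work for $t_r+2t_u\le N$. We ask how close an efficient decoder can come to this bound without such help.

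\paragraph{Previous results}
Interleaved Reed--Solomon codes are the case $d_g=1$, $\lambda_j=1$. They can be decoded from $\frac{\ell}{\ell+1}N$ random errors \cite{BKY,SSB}, and this was carried over to rational functions in \cite{GLLZ,AGL24}. The closest work to ours is that of Abbondati, Guerrini and Lebreton \cite{AGL}. Their Theorems 3.2, 3.3, 4.18 and 4.19 allow multiplicities and poles, under the condition
\begin{equation}\label{eq:old}
t_r\le\frac{\ell}{\ell+1}\,(N-2t_u).
\end{equation}
Their bound on the failure probability is of order $q^{t_r-\ell(N-t_r-2t_u)}$. For $\ell=1$, condition \eqref{eq:old} is the unique decoding condition.

For interleaved Reed--Solomon codes, Brakensiek, Chen, Dhar and Zhang \cite{BCDZ} reach $t_r+2t_u\le N$ with failure probability at most $(t_r+t_u)/q$, but only while $t_r+t_u\le\frac{\ell}{\ell+1}N$. For purely random errors on these codes, a larger radius is proved at low rate in \cite{CS} and conjectured in \cite{PR}. For fixed $\ell$ and fixed rate, both radii stay a constant factor below $N$.

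In 2026, Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} used \emph{hidden derivatives} to list decode Reed--Solomon codes up to capacity in large characteristic; see also \cite{Jer,HKS}. Lei, Gu and Zhang \cite{LGZ} extended this to equal multiplicities, with the distance used here, when $d_f$ is at most a constant times the characteristic. Together with a uniqueness argument, these results give hybrid decoders for $t_r+2t_u\le N-\eps L$. They apply to polynomials only, they need large characteristic, and the exponent of their running time depends on $\eps$. List decoding cannot cover all characteristics, because the lists can have superpolynomial size \cite[Proposition 8.5]{LGZ}.

\paragraph{Contributions of this paper}
For each fixed $\eps>0$ we prove the following.
\begin{itemize}
\item Condition \eqref{eq:old} can be replaced by $t_r+2t_u\le N-\eps L$, for all fields, all $\ell\ge1$, and all multiplicities and poles. The decoder runs in quasi-linear time and has exponentially small failure probability (Theorem~\ref{thm:main}). To our knowledge, this trade-off between fixed and random errors is new even for Reed--Solomon codes, in small characteristic or in quasi-linear time.
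\item In characteristic at least $L$, SRF codes can be list decoded up to distance $N-\eps L$ in time polynomial in $q^\ell$. This gives an explicit failure exponent (Theorem~\ref{thm:list}).
\item If $q^\ell>2$, no decoder can exceed the bound $t_r+2t_u\le N$ by three times the largest multiplicity (Proposition~\ref{prop:converse}).
\end{itemize}

Our main decoder solves no differential equation. From a lattice attached to the received word, it extracts a subspace that contains a vector built from the sent fraction. This subspace does not change when a small block of positions is deleted, so random data are nearly always in general position with respect to it. A symmetry argument shows that a constant fraction of the data is \emph{not} in general position. These data are therefore almost all correct or adversarial. We need not tell these two kinds apart: we impose them as exact key equations and repeat. A bounded number of rounds reveals the fraction.

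Several ingredients come from earlier work. Hidden derivatives with a cutoff on their total order come from \cite{BCPZZ}, and the use of one condition for each prefix length appears in \cite{LGZ}. Lemma~\ref{lm:local} is a homogeneous, dual form of their count. Searching for short vectors is in the spirit of power decoding \cite{PR}, and locating reliable positions first is the approach of \cite{CS}. Our subspace is a step of a Harder--Narasimhan filtration, and the rigidity of such steps is a classical principle. Subsection~\ref{sub:unique} adapts arguments from \cite{RU,BCDZ}, and Section~\ref{sec:list} adapts Kopparty's solver for differential equations \cite{Kop}.

\subsection{Notations and preliminary definitions}

Fix distinct points $\alpha_1,\dots,\alpha_n\in\F_q$, multiplicities $\lambda_j\ge1$, and bounds $d_f,d_g\ge1$ with $N\ge0$. Let $K=\F_{q^\ell}$ and $Q=q^\ell$. As is usual for interleaved codes, we identify $\F_q^\ell$ with $K$ through a given basis. Note that $n\le Q$ and $n\le L$.

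We write $\partial$ for the degree on $K(x)$, and $a^+=\max(a,0)$. Put $T_j=x-\alpha_j$, let $\val_j$ be the valuation at $\alpha_j$, and let $O_j\subset K(x)$ be its valuation ring. Let $\cS$ be the set of integer tuples $s$ with $0\le s_j\le\lambda_j$, and put
\[
|s|=\sum_js_j,\qquad \tau=\#\cS=\prod_j(\lambda_j+1)\le2^L .
\]

\begin{defi}[Words and distance]
A column vector of $O_j^2$ is \emph{primitive} if it is nonzero modulo $T_j$. A \emph{symbol of length $a$} at position $j$ is a class of primitive vectors for the relation $\val_j\det(r,r')\ge a$. A \emph{word} $\bR=(r_j)_j$ has one symbol of length $\lambda_j$ at each position $j$. The \emph{agreement} of $F\in O_j^2$ with a symbol $r$ of length $a$ is $\min(a,\val_j\det(r,F))$. The \emph{distance} between two words is $L$ minus the sum of their agreements.
\end{defi}

Every symbol is represented by $(y,1)$ or $(1,y)$ with $y\in O_j$. Under truncation, the symbols at one position form a tree. Its root has $Q+1$ children, and every other node has $Q$ children. We call the edges on the path to a symbol its \emph{digits}. Thus a word has $L$ digits, and the agreement of two symbols is the length of their common prefix.

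\paragraph{SRF codes}
Call $f/g\in K(x)$ \emph{admissible} if, in lowest terms, $\partial f<d_f$ and $\partial g<d_g$. Its word consists of the symbols of the vector $F=(f,g)$. The determinant of two distinct admissible fractions is a nonzero polynomial of degree at most $d_f+d_g-2$. Hence
\begin{equation}\label{eq:dist}
\text{two distinct admissible fractions share at most $L-N-1$ digits.}
\end{equation}
A reduced vector $(f_1/g,\dots,f_\ell/g)\in\F_q(x)^\ell$ within the degree bounds is an admissible element of $K(x)$. The SRF code is the set of words of these vectors.

This is the code with poles of \cite[Section 4]{AGL}. Indeed, a reduced pair $(v_j,\boldsymbol r_j)$ of that paper corresponds to the primitive vector $(\boldsymbol r_j,T_j^{v_j})$. The determinant of two such vectors is, up to sign, the error vector used there, so the distances coincide. Our decoders return an element of $K(x)$. Its coordinates $f_i/g$ follow from its expansion at infinity by $\ell$ Pad\'e approximations over $\F_q$.

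\paragraph{Lattices}
A \emph{lattice} in $K(x)^D$ is a free $K[x]$-submodule of rank $D$. Given integer shifts $o_1,\dots,o_D$, put $\|v\|=\max_c(\partial v_c-o_c)$. Every lattice has a \emph{reduced basis} $p_1,\dots,p_D$, ordered by increasing norm, which satisfies
\begin{equation}\label{eq:red}
\Big\|\sum_ic_ip_i\Big\|=\max_i(\partial c_i+\|p_i\|)\quad(c_i\in K(x)),
\qquad
\sum_i\|p_i\|=\partial\det(p_1,\dots,p_D)-\sum_co_c .
\end{equation}
For fixed $D$, it can be computed in $L\log^{O(1)}L$ field operations from a bounded number of generators, when the shifts and the degrees of all numerators and denominators are $O(L)$ \cite{MS,Ale}.

\medskip
Section~\ref{sec:results} gives the error model and the results. Section~\ref{sec:lattices} constructs the local lattices, Section~\ref{sec:algo} describes the decoder, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:list} treats large characteristic.

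\section{SRF codes under hybrid errors}\label{sec:results}

\subsection{Error model}

\begin{defi}[Hybrid distribution]
Fix a code word, called the \emph{center}. At each position $j$, fix an arbitrary symbol $\pi_j$ of length $a_j\le\lambda_j$, and let $a_j^0\le a_j$ be its agreement with the center. Draw the symbols $r_j$ independently, each one uniformly among the symbols of length $\lambda_j$ that extend $\pi_j$. The digits of $\pi_j$ are \emph{fixed}, and the others are \emph{random}. We put
\[
t_r=\sum_j(\lambda_j-a_j),\qquad t_u=\sum_j(a_j-a_j^0),\qquad t=t_r+t_u .
\]
\end{defi}

The received word is at distance at most $t$ from the center. A position may carry both kinds of errors, and random digits may change the order of a pole.

\begin{remark}\label{rm:models}
Take received words to be reduced, as in \cite{AGL}. Each error model of that paper is then obtained from a hybrid distribution by forbidding at most two values of the first random digit at each position: the correct value, and the value that would raise the order of the pole. The fixed errors and the valuation errors of \cite{AGL} are counted by $t_u$. Since $n\le Q$, this conditioning multiplies probabilities by at most $(1-2/Q)^{-Q}\le27$ if $Q\ge3$, and by at most $9$ if $Q=2$. So our bounds hold in all those models, up to a factor $27$.
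\end{remark}

\subsection{Our results}

\begin{theorem}\label{thm:main}
For every $0<\eps<1$ there are constants $c,C>0$, depending only on $\eps$, with the following property. Suppose that Algorithm~\ref{algo} is given
\begin{enumerate}
\item any SRF code, over any finite field,
\item a word drawn from a hybrid distribution with $t_r+2t_u\le N-\eps L$.
\end{enumerate}
Then it returns the center of the distribution, except with probability
\[
\Pf\le C\,q^{-c\ell L}.
\]
The algorithm is deterministic, needs neither $t_r$ nor $t_u$, and performs $O_\eps(L\log^{O(1)}L)$ operations in $\F_{q^\ell}$.
\end{theorem}

\begin{theorem}\label{thm:list}
Fix $0<\eps<1$, and suppose that $\F_q$ has characteristic at least $L$. All code words within distance $N-\eps L$ of any given word can be listed deterministically in $(q^\ell)^{O_\eps(1)}$ operations. For a hybrid distribution with $t_r+t_u\le N-\eps L$, the decoder that returns a closest element of this list satisfies
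\[
\Pf\le \tau\,q^{-\ell(N-t_r-2t_u)} .
\]
\end{theorem}

\begin{prop}\label{prop:converse}
Let $q^\ell>2$ and $\lambda=\max_j\lambda_j$, and let $t_r,t_u\ge0$ be integers with $t_r+2t_u\ge N+3\lambda-2$. Every decoder fails with probability at least $1/2$ on some hybrid distribution with at most $t_r$ random and $t_u$ fixed errors.
\end{prop}

\begin{exam}
Take $N=3L/4$ and $t_u=L/8$. Condition \eqref{eq:old} allows $L/4$ random errors for $\ell=1$, and $L/3$ for $\ell=2$. For polynomials without multiplicities, \cite{BCDZ} allows $L/4$ and $3L/8$. Theorem~\ref{thm:main} allows $(1/2-\eps)L$ in both cases. By Proposition~\ref{prop:converse}, the constant $1/2$ is optimal when $\lambda=o(L)$.
\end{exam}

\begin{remark}
The range of Theorem~\ref{thm:main} exceeds \eqref{eq:old} when $N-2t_u>(\ell+1)\eps L$. Within \eqref{eq:old}, the decoder of \cite{AGL} remains the practical choice, and we do not claim that $c$ improves on its exponent. Theorem~\ref{thm:list} replaces the factor $q^{t_r}$ in the bound of \cite{AGL} by $\tau$, which does not depend on $q$. For $d_g=1$ and equal multiplicities, its list decoding statement is already in \cite{LGZ}, with a better running time.
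\end{remark}

\subsection{Uniqueness and optimality}\label{sub:unique}

\begin{lemma}\label{lm:unique}
Under a hybrid distribution, the probability that some admissible fraction other than the center lies within distance $t$ of $\bR$ is at most $\tau Q^{-(N-t_r-2t_u)}$.
\end{lemma}

\begin{proof}
We may assume $N-t-t_u>0$. Such a fraction matches the first $s_j$ digits of every $r_j$, for some $s\in\cS$ with $|s|=L-t$. Fix an $s$ for which this can happen, and consider these $L-t$ digits. Among the fixed ones, all but at most $t_u$ are digits of the center. By \eqref{eq:dist}, at most $L-N-1+t_u$ of them are therefore fixed.

Reveal random digits among them, in their order at each position, until $L-N+t_u$ digits are known. By \eqref{eq:dist}, at most one admissible fraction matches the known digits. Each of the remaining $N-t-t_u$ digits is random, and matches that fraction with conditional probability at most $1/Q$. Summing over $s$ gives the bound.
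\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
List the $L$ linear factors of $\prod_jT_j^{\lambda_j}$ by increasing $j$. Let $g$ be the product of the first $d_g-1$ factors. Let $f$ be the product of the last $d_f-1$ factors, omitting those that divide $g$; at most $\lambda-1$ are omitted. For $\theta\in K\setminus\{0,1\}$, the fractions $f/g$ and $\theta f/g$ are distinct code words with agreements $\mu_j=\val_j(fg)$. Their distance is $L-\partial(fg)\le N+\lambda$.

Give position $j$ the weight $\lambda_j-\mu_j$. Choose a maximal set $J$ of positions of weight at most $t_u$, and then a maximal such set $J'$ disjoint from $J$. Either these sets cover all positions, or both have weight at least $t_u-\lambda+1$. Fix the symbols of the first code word on $J$, those of the second on $J'$, and the common prefixes elsewhere. Either no digit is random, or at most $N+\lambda-2(t_u-\lambda+1)\le t_r$ are. The same distribution has at most $t_u$ fixed errors for each of the two centers, so a decoder fails with probability at least $1/2$ for one of them.
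\end{proof}

\section{Lattices of hidden derivatives}\label{sec:lattices}

\subsection{Symmetric powers of Taylor expansions}

The Hasse derivatives of $u\in K(x)$ are defined by $u(x+z)=\sum_ku^{[k]}z^k$. They preserve $K[x]$ and each $O_j$, and they do not increase the degree of a polynomial.

Let $B\ge1$ and $W\ge0$ be integers, and let $e_1,e_2$ be the standard basis of $K^2$. Consider
\[
\big(K(x)[z_1,\dots,z_B]/(z_1,\dots,z_B)^{W+1}\big)\otimes_K(K^2)^{\otimes B}.
\]
The symmetric group permutes the variables and the tensor factors simultaneously. Let $V$ be the $K(x)$-space of invariants. In every characteristic, a basis of $V$ is given by the orbit sums of the elements
\[
z_1^{k_1}\cdots z_B^{k_B}\,e_{i_1}\otimes\dots\otimes e_{i_B},\qquad k_1+\dots+k_B\le W .
\]
The \emph{order} of such a basis vector is $\sum_lk_l$, and its \emph{type} is the number of factors $e_1$. We use this basis to identify $V$ with $K(x)^D$.

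For $U=(u_1,u_2)\in K(x)^2$ and $\gamma\in GL_2(K(x))$, put
\[
\ev(U)=U(x+z_1)\otimes\dots\otimes U(x+z_B),\qquad
\rho(\gamma)=\gamma(x+z_1)\otimes\dots\otimes\gamma(x+z_B).
\]
Taylor expansion is a ring homomorphism, so expanding these products gives the following facts.
\begin{enumerate}
\item[(J1)] The map $\rho:GL_2(K(x))\to GL(V)$ is a group homomorphism, and $\ev(\gamma U)=\rho(\gamma)\ev(U)$.
\item[(J2)] The coordinates of $\ev(U)\in V$ are the products $\prod_lu_{i_l}^{[k_l]}$. Formally, these are $D$ distinct monomials of degree $B$.
\item[(J3)] The entries of $\rho(\gamma)$ are integer polynomials of degree at most $B$ in the Hasse derivatives, of order at most $W$, of the entries of $\gamma$.
\end{enumerate}
Let $\cJ=K(x)[z]/z^{W+1}$, and write $\hat u=u(x+z)\in\cJ$. If $h\in K[x]$ has degree at most $W$, its coefficients are the coordinates of $\hat h$ in the basis $((x+z)^i)_{i\le W}$ of $\cJ$. This gives one more fact.
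\begin{enumerate}
\item[(J4)] Suppose $Q>B$. A polynomial of degree at most $B$ on the $K(x)$-space $\cJ$ that vanishes at all these $\hat h$ is zero.
\end{enumerate}

Let $D_a(o)$ be the number of orbit sums of type $a$ and order at most $o$, and let $D(o)=\sum_aD_a(o)$. These numbers vanish for $o<0$. We have $D=D(W)$ and $D_a=D_{B-a}$. Put $\eta=1/\lceil48/\eps\rceil$.

\begin{constraint}\label{cst}
We have $B=\sigma/\eta$ for a positive even integer $\sigma$, and
\[
\sum_{a<B/2-\sigma}D_a(W)+\sum_{\mu\ge1}D(W-\mu\sigma)\le2\eta\,D(W).
\]
\end{constraint}

\begin{lemma}
Constraint~\ref{cst} holds for some $\sigma$ and $W$ depending only on $\eps$.
\end{lemma}

\begin{proof}
Put $\zeta=\eta^{1/\sigma}$. An orbit of type $a$ is a pair of partitions, with at most $a$ and at most $B-a$ parts. Hence
\[
Z_a:=(1-\zeta)\sum_{o\ge0}D_a(o)\zeta^o=\prod_{i=1}^a\frac1{1-\zeta^i}\prod_{i=1}^{B-a}\frac1{1-\zeta^i},
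\qquad
\frac{Z_a}{Z_{a+1}}=\frac{1-\zeta^{a+1}}{1-\zeta^{B-a}} .
\]
This ratio is at most $1$ for $a<B/2$. For $a<(B-\sigma)/2$ it is at most
\[
\theta=\frac{1-\zeta^{(B-\sigma)/2}}{1-\zeta^{B/2}}
=\frac{1-\eta^{(1-\eta)/(2\eta)}}{1-\eta^{1/(2\eta)}}<1,
\]
which does not depend on $\sigma$. Let $Z=\sum_aZ_a$. For $\sigma$ large enough we get
\[
\sum_{a<B/2-\sigma}Z_a\le B\theta^{\sigma/2}Z\le\eta Z/2 .
\]
Now multiply each side of the constraint by $(1-\zeta)\zeta^W$, and sum over $W\ge0$. The right side gives $2\eta Z$. The left side gives at most $\eta Z/2+\sum_{\mu\ge1}\eta^\mu Z<2\eta Z$. So the inequality holds for some $W$.
\end{proof}

From now on, $\sigma,B,W,D$ are these constants, and
\[
m=B/2-2\sigma=(1/2-2\eta)B,\qquad \kappa=DB(W+1).
\]

\subsection{The lattice of a symbol}

Fix a position $j$, and drop it from $T_j$, $O_j$ and $\val_j$. Let $r$ be a symbol of length $\lambda$. Choose $A\in GL_2(O)$ whose second column represents $r$, and define the $O$-module
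\[
\cL_j(r)=\sum_{\mu=0}^{\lambda}T^{-m\mu}\rho\big(A\diag(T^\mu,1)\big)\,O^D .
\]
The columns of $A\diag(T^\mu,1)$ are a basis of the module of vectors of $O^2$ with agreement at least $\mu$ with $r$. By (J1) and (J3), the group $\rho(GL_2(O))$ preserves $O^D$. So $\cL_j(r)$ depends only on the symbol $r$.

\begin{lemma}\label{lm:local}
The following hold.
\begin{enumerate}
\item $O^D\subseteq\cL_j(r)\subseteq T^{-m\lambda}O^D$.
\item $\rho(\gamma)\cL_j(r)=\cL_j(\gamma r)$ for every $\gamma\in GL_2(O)$.
\item If $U\in O^2$ has agreement at least $\mu$ with $r$, then $T^{-m\mu}\ev(U)\in\cL_j(r)$.
\item $\dim_K\cL_j(r)/O^D\le\eta BD\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1 to 3 follow from the definition and (J1)--(J3). For item 4 we may take $A$ to be the identity, by item 2.

The map $\rho(\diag(T^\mu,1))$ multiplies a monomial tensor by $\prod_{l:i_l=1}(T+z_l)^\mu$. It preserves types, so the quotient is a direct sum over types. By item 1, a type $a<B/2-\sigma$ contributes at most $m\lambda D_a(W)$.

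Consider a basis vector of order $o$ and of type $a\ge B/2-\sigma=m+\sigma$. Only the terms of degree at most $W-o$ in the $z_l$ survive in the multiplier. So the image of this vector lies in $T^{a\mu-(W-o)}O^D$, and the corresponding generator of $\cL_j(r)$ lies in $O^D$ when $o\ge W-\mu\sigma$. For each $\mu\ge1$ this leaves at most $D(W-\mu\sigma)$ generators, and each contributes at most $m\lambda$. By Constraint~\ref{cst}, the total is at most $2\eta Dm\lambda\le\eta BD\lambda$.
\end{proof}

\subsection{Exceptional digits}

Keep $j$ and $\lambda$ fixed. Let $\cN\subseteq V$ be a subspace of dimension $\nu\ge1$, and let $\omega$ generate $\bigwedge^\nu\cN$. For a symbol $r$ of length $\lambda$, put
\[
\phi(r)=\max\{e\in\mathbb Z:\ \omega\in T^e\textstyle\bigwedge^\nu\cL_j(r)\}.
\]
This is the least valuation of a coordinate of $\omega$ in a basis of $\bigwedge^\nu\cL_j(r)$. For a shorter symbol $\pi$, let $\phi(\pi)$ be the minimum of $\phi(r)$ over its extensions of length $\lambda$. Then $\phi$ is nondecreasing along each path from the root.

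\begin{defi}
A digit is \emph{$\cN$-exceptional} if $\phi$ strictly increases along it.
\end{defi}

Changing $\omega$ adds a constant to $\phi$, so this notion depends only on $\cN$, $j$ and $\lambda$.

\begin{lemma}\label{lm:exc}
Suppose $Q>2DB+1$. At most $DB+1$ of the digits leaving any node are $\cN$-exceptional. Along each digit, $\phi$ increases by at most $\kappa$.
\end{lemma}

\begin{proof}
We work in one of the two charts $r=(y,1)$ and $r=(1,y)$, with $y\in O$. We take
$A=\left(\begin{smallmatrix}1&y\\0&1\end{smallmatrix}\right)$ or
$A=\left(\begin{smallmatrix}0&1\\1&y\end{smallmatrix}\right)$ respectively. The entries of $A^{-1}$ are affine in $y$, and $\rho(A^{-1})\cL_j(r)$ does not depend on $y$. By (J3),
\[
\phi(r)=\val\Phi(y^{[0]},\dots,y^{[W]})
\]
for a nonzero vector $\Phi$ of polynomials over $K(x)$ of total degree at most $DB$. Here the valuation of a vector is the least valuation of its entries.

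Consider a ball $y=y_0+T^ay_1$, with $y_0$ fixed and $y_1\in O$. For $1\le a\le\lambda$ it is the set of extensions of a node, and for $a=0$ it is the whole chart. By the Leibniz rule, $\Phi$ becomes a vector $\Psi$ of polynomials of degree at most $DB$ in $Y_k=y_1^{[k]}$, $0\le k\le W$. Let $v(\Psi)$ be the least valuation of its coefficients. Let $\overline\Psi\ne0$ be the reduction of $T^{-v(\Psi)}\Psi$ modulo $T$.

On the ball we have $\phi\ge v(\Psi)$. If $y_1=\sum_{k\le W}c_kT^k$ with $c_k\in K$, then $y_1^{[k]}\equiv c_k$ modulo $T$. So equality holds whenever $\overline\Psi(c_0,\dots,c_W)\ne0$. For all but at most $DB$ values of $c_0$, the vector $\overline\Psi(c_0,Y_1,\dots,Y_W)$ is nonzero, and it then takes a nonzero value on $K^W$ because $Q>DB$. Hence the minimum of $\phi$ on the ball is $v(\Psi)$, and it is attained in all but at most $DB$ of the $Q$ sub-balls $y_1\in c_0+TO$.

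Passing to one of these sub-balls replaces $\Psi$ by
\[
\Psi'=\Psi(c_0+TY_0,\ Y_0+TY_1,\ \dots,\ Y_{W-1}+TY_W).
\]
The inverse substitution is affine, with coefficients of valuation at least $-(W+1)$. Therefore $v(\Psi)\ge v(\Psi')-DB(W+1)$. This proves both claims at every node other than the root.

The two charts share $Q-1>2DB$ first digits. One of these digits attains the minimum in both charts, so the two minima are equal. Only one first digit lies outside the first chart, and both claims follow at the root.
\end{proof}

\section{Decoding algorithm}\label{sec:algo}

Put
\[
\beta=\frac{\eps}{4D},\qquad
\Gamma=\frac{\eps BL}{8D},\qquad
I=\Big\lfloor\frac{16\kappa D}{\eps B}\Big\rfloor+1 .
\]
Let $n_0\ge1/\beta$ be a sufficiently large integer depending only on $\eps$. When $n>n_0$, both $Q$ and $L$ exceed $n_0$. We choose $n_0$ so that in this case
\begin{equation}\label{eq:large}
Q>2DB+1,\qquad W\le\eps L/16,\qquad DBW\le\Gamma/2,
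\end{equation}
and so that the last inequality in the proof of Lemma~\ref{lm:false} holds.

A position $j$ is \emph{heavy} if $n\le n_0$ or $\lambda_j>\beta L$, and \emph{light} otherwise. There are at most $n_0$ heavy positions, and the decoder guesses their agreements approximately.

The state of the decoder is a tuple $s\in\cS$: the first $s_j$ digits of $r_j$ are \emph{accepted}. A light position with $s_j<\lambda_j$ is \emph{active}. A round consists of the following three steps.

\paragraph{Step A: key equations}
Let $E_s$ be the lattice of vectors $F\in K[x]^2$ such that
\[
\det(r_j,F)=0\bmod T_j^{s_j}\qquad\text{for all }j .
\]
Its determinant is $\prod_jT_j^{s_j}$, up to a constant. Using only the accepted digits, compute a reduced basis $\bG=(G_1\,|\,G_2)$ for the shifts $(d_f-1,d_g-1)$. By \eqref{eq:red},
\begin{equation}\label{eq:G}
\|G_1\|+\|G_2\|=|s|-(L-N-1).
\end{equation}
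Put $\Delta=\|G_2\|-\|G_1\|\ge0$.

At an active position, define $r_j'=T_j^{-s_j}\adj(\bG)\,r_j$. Then
\begin{equation}\label{eq:res}
\det(r_j,\bG U)=T_j^{s_j}\det(r_j',U)\qquad\text{for all }U .
\end{equation}
The left side maps $O_j^2$ onto $T_j^{s_j}O_j$, so $r_j'$ is primitive. If $\tilde r_j$ is another primitive vector with the same accepted digits, then
\begin{equation}\label{eq:iso}
\val_j\det(r_j',\tilde r_j')=\val_j\det(r_j,\tilde r_j)-s_j,
\end{equation}
because $\val_j\det\bG=s_j$. Thus $r_j'$ is a well-defined symbol of length $\lambda_j-s_j$, which we call the \emph{residual symbol}.

\paragraph{Step B: the subspace of short vectors}
Let $\cL\subset V$ be the lattice whose localization is $\cL_j(r_j')$ at each active position, and is that of $K[x]^D$ at every other prime. Give each coordinate of type $a$ the shift $(a-B/2)\Delta$. Compute a reduced basis $\bP=(p_1\,|\cdots|\,p_D)$ of $\cL$, and put $\delta_i=\|p_i\|$. Let $\nu<D$ be the largest index with
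\[
\delta_{\nu+1}-\delta_\nu\ge\Gamma,
\]
and let $\cN$ be the $K(x)$-span of $p_1,\dots,p_\nu$. If there is no such index, the round leaves $s$ unchanged.

\paragraph{Step C: accepting more digits}
Write $\gamma_h=\left(\begin{smallmatrix}1&h\\0&1\end{smallmatrix}\right)$, and fix a set $\Sigma\subset K$ with $B+1$ elements. For each $h=cx^i$ with $c\in\Sigma$ and $0\le i\le W$, compute
\[
X_h=\bP^{-1}\rho(\gamma_h)\,\bP
\]
and all $\nu\times\nu$ minors of its first $\nu$ columns. At each active position, let $w_j\ge0$ be the largest order of a pole at $\alpha_j$ of any of these minors. Increase $s_j$ by $\lceil w_j/\kappa\rceil$.

\medskip
\begin{algorithm}[H]
\caption{SRF decoder for a fixed $\eps$.}\label{algo}
\KwIn{an SRF code and a received word $\bR$}
\KwOut{an admissible fraction, or ``decoding failure''}
$\chi\leftarrow\lceil\eps L/(4n_0)\rceil$\;
\ForEach{initial $s\in\cS$ with $\chi\mid s_j$ at heavy positions and $s_j=0$ at light positions}{
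  \For{$I$ rounds}{
    perform Step A, and record the ratio of the two entries of $G_1$ if it is admissible\;
    if some position is active, perform Steps B and C\;
  }
}
\Return a recorded fraction closest to $\bR$, or ``decoding failure'' if there is none\;
\end{algorithm}
\medskip

\begin{lemma}\label{lm:sound}
In Step C, $\lceil w_j/\kappa\rceil$ is at most the number of $\cN$-exceptional digits of $r_j'$. In particular, $s$ remains in $\cS$.
\end{lemma}

\begin{proof}
Take $\omega=p_1\wedge\dots\wedge p_\nu$. It belongs to a basis of $\bigwedge^\nu\cL$, so $\phi(r_j')=0$. The minors computed from $X_h$ are the coordinates of $(\bigwedge^\nu\rho(\gamma_h))\,\omega$ in that basis. By Lemma~\ref{lm:local}(2), their least valuation at $\alpha_j$ is $\phi(\gamma_h^{-1}r_j')$. So $\phi$ is at most $-w_j$ at the root, and it increases by at least $w_j$ along $r_j'$. By Lemma~\ref{lm:exc}, each exceptional digit accounts for at most $\kappa$ of this increase.
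\end{proof}

\begin{lemma}\label{lm:cost}
Algorithm~\ref{algo} performs $O_\eps(L\log^{O(1)}L)$ operations in $K$.
\end{lemma}

\begin{proof}
There are at most $I(4n_0/\eps+1)^{n_0}$ rounds. All matrices have size $O_\eps(1)$, and all shifts and degrees are $O_\eps(L)$. We first exhibit boundedly many generators of each lattice.

The lattice $E_s/\prod_jT_j^{s_j}$ is generated by $K[x]^2$ and $\sum_jr_j/T_j^{s_j}$, where $r_j$ is truncated to its accepted digits. This is checked by localizing at each prime.

Next consider the generators of $\cL_j$ when $A$ is the identity. They are homogeneous if $T_j$ has degree $1$ and each basis vector has degree equal to its order. So each is described by its degree and a vector of $K^D$. Scanning them by increasing degree, and keeping those whose vector is independent of the earlier ones, gives a basis in $O_\eps(\lambda_j)$ field operations. Multiplying by $\rho(A)$, with $A$ a polynomial matrix of one of the two forms in the proof of Lemma~\ref{lm:exc}, gives a basis matrix $\bP_j$ of $\cL_j(r_j')$ over $K[x,T_j^{-1}]$. Localizing again shows that $\cL$ is generated by $K[x]^D$ and the columns of $\sum_j\bP_j$.

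These sums of fractions are computed along a product tree. The residual symbols, the pole orders $w_j\le\kappa\lambda_j$, and the distances of the recorded fractions are obtained by fast gcd, remainder trees and Taylor shifts. All these operations, and lattice reduction, have quasi-linear cost.
\end{proof}

\section{Analysis of the decoding failure probability}\label{sec:analysis}

\subsection{Each round accepts many digits}

This subsection uses no randomness. Fix a word and a state $s$. Call a nonzero vector $U=(u_1,u_2)\in K[x]^2$ \emph{close} if there are integers $k_1,k_2$ such that
\begin{equation}\label{eq:close}
\partial u_i\le k_i,\qquad k_1-k_2=\Delta,\qquad
\sum_{j\text{ active}}\mu_j'\ \ge\ k_1+k_2+\eps L/2,
\end{equation}
where $\mu_j'$ is the agreement of $U$ with $r_j'$.

\begin{lemma}\label{lm:short}
Suppose that $W\le\eps L/16$ and that $U$ is close. Then the index $\nu$ of Step B exists, and $\ev(hU)\in\cN$ for every $h\in K[x]$ of degree at most $W$.
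\end{lemma}

\begin{proof}
The shifts add up to zero, since $D_a=D_{B-a}$. By \eqref{eq:red} and Lemma~\ref{lm:local}(4),
\[
\sum_i\delta_i=-\dim_K\cL/K[x]^D\ge-\eta BDL .
\]
Hence $\delta_D\ge-\eta BL$.

Let $h\ne0$, and put $A'=\sum_j\mu_j'\le L$. By Lemma~\ref{lm:local}(3), the nonzero vector $v=\ev(hU)/\prod_jT_j^{m\mu_j'}$ belongs to $\cL$. By (J2), a coordinate of type $a$ of $\ev(hU)$ has degree at most
\[
ak_1+(B-a)k_2+BW=\tfrac B2(k_1+k_2)+(a-\tfrac B2)\Delta+BW .
\]
Therefore
\[
\|v\|\le\tfrac B2(k_1+k_2-A')+2\eta BA'+BW
\le\Big(-\frac\eps4+2\eta+\frac\eps{16}\Big)BL .
\]
Since $3\eta\le\eps/16$, we obtain $\|v\|\le\delta_D-\eps BL/8=\delta_D-D\Gamma$.

As $\delta_1\le\|v\|$, some gap $\delta_{i+1}-\delta_i$ is at least $\Gamma$, so $\nu$ exists. All later gaps are smaller than $\Gamma$, so $\delta_{\nu+1}>\delta_D-D\Gamma\ge\|v\|$. By \eqref{eq:red}, $v$ is a combination of $p_1,\dots,p_\nu$.
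\end{proof}

\begin{lemma}\label{lm:progress}
Suppose that $n>n_0$ and that some close vector $U$ has $u_2\ne0$. Then the round increases $|s|$ by at least $\Gamma/(2\kappa)$.
\end{lemma}

\begin{proof}
We first show that one of the maps $\rho(\gamma_h)$ of Step C does not preserve $\cN$. Suppose that they all do. By (J3), $\rho(\gamma_{cx^i})$ is a polynomial of degree at most $B$ in $c$. By interpolation on $\Sigma$, it preserves $\cN$ for every $c\in K$. Taking products, $\rho(\gamma_{h'})$ preserves $\cN$ for every polynomial $h'$ of degree at most $W$. Lemma~\ref{lm:short} then gives
\[
\ev\big(h(u_1+h'u_2),\,hu_2\big)\in\cN\qquad\text{whenever }\partial h,\partial h'\le W .
\]
Since $\nu<D$, a nonzero linear form vanishes on $\cN$. By (J2), it defines a nonzero polynomial $P$ of degree $B$ on $\cJ^2$. Applying (J4) to $h$ and then to $h'$ yields
\[
P\big(H(\hat u_1+H'\hat u_2),\,H\hat u_2\big)=0\qquad\text{for all }H,H'\in\cJ .
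\]
As $u_2\ne0$, the element $\hat u_2$ is a unit of $\cJ$. So $P$ vanishes at every pair whose second entry is a unit. These pairs are Zariski dense, because $K(x)$ is infinite. This contradicts $P\ne0$.

Take an $h$ from Step C with $\rho(\gamma_h)\cN\ne\cN$. The matrix $\rho(\gamma_h)$ has polynomial entries of degree at most $BW$, and it never lowers the type of a basis vector. Since $\Delta\ge0$, it follows that $\|\rho(\gamma_h)v\|\le\|v\|+BW$ for all $v$. By \eqref{eq:red}, the entry $(i,k)$ of $X_h$ has degree at most $\delta_k-\delta_i+BW$.

Because $\cN$ is not preserved, the first $\nu$ columns of $X_h$ have a nonzero minor on some row set $S\ne\{1,\dots,\nu\}$. Its degree is at most
\[
\sum_{k\le\nu}\delta_k-\sum_{i\in S}\delta_i+\nu BW\le-\Gamma+DBW\le-\Gamma/2 .
\]
So its denominator has degree at least $\Gamma/2$. At every prime other than an active $T_j$, both $\bP$ and $\bP^{-1}$ are integral, and hence so is $X_h$. Therefore $\sum_jw_j\ge\Gamma/2$.
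\end{proof}

\subsection{Few random digits are exceptional}

For a state $s$ at which $\cN$ is defined, call digit number $s_j+i$ of an active symbol $r_j$ \emph{flagged} if digit number $i$ of $r_j'$ is $\cN$-exceptional. The subspace $\cN$ depends on the random digits. The gap in Step B lets us control this dependence.

\begin{lemma}\label{lm:false}
Let $n>n_0$ and $c_0=\eps\beta/(12I)$. Under any hybrid distribution, the following holds with probability at least $1-Q^{-c_0L/2}$: for every $s\in\cS$, at most $\eps L/(4I)$ random digits are flagged.
\end{lemma}

\begin{proof}
Partition the light positions into blocks of total multiplicity at most $\beta L$, merging blocks as long as possible. All blocks but one then have total multiplicity more than $\beta L/2$, so there are at most $3/\beta$ blocks. If the conclusion fails, then for some $s$ some block contains at least $c_0L$ flagged random digits.

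Fix $s$ and a block $J$. Condition on all symbols outside $J$, and on the first $\max(s_j,a_j)$ digits at each $j\in J$. This determines $\bG$, the norm on $V$, and the residual symbols outside $J$. So it determines the lattice $\cL^J$, defined like $\cL$ but omitting the positions of $J$. Put $M_J=\prod_{j\in J}T_j^{m\lambda_j}$. By Lemma~\ref{lm:local}(1),
\[
M_J\cL\subseteq\cL^J\subseteq\cL,\qquad \partial M_J\le m\beta L<\Gamma .
\]

We claim that $\cN$, when defined, is the span of the vectors of $\cL^J$ of norm at most $\delta_\nu+\partial M_J$. These vectors include $M_Jp_1,\dots,M_Jp_\nu$. Conversely, they belong to $\cL$ and have norm less than $\delta_{\nu+1}$, so they lie in $\cN$. This proves the claim.

As the bound on the norm varies, the spans of the short vectors of $\cL^J$ form a chain. Hence $\cN$ belongs to a list of at most $D$ nonzero subspaces, and this list is determined by the conditioning.

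Fix a subspace in the list, and reveal the remaining digits of $J$ in order. By \eqref{eq:iso}, each prefix of $r_j$ determines the corresponding prefix of $r_j'$, and distinct values of the next digit give distinct residual digits. By Lemma~\ref{lm:exc}, each new digit is exceptional for this subspace with conditional probability at most $(DB+1)/Q$. A union bound over sets of digits shows that at least $c_0L$ of them are exceptional with probability at most $2^L((DB+1)/Q)^{c_0L}$.

Summing over the list, the blocks and the states, the conclusion fails with probability at most
\[
\frac{3D}{\beta}\,4^L\Big(\frac{DB+1}{Q}\Big)^{c_0L}\le Q^{-c_0L/2}.
\]
The last inequality holds for all $Q,L>n_0$, once $n_0$ is large enough in terms of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time is given by Lemma~\ref{lm:cost}. Let $F=(f,g)$ represent the center, and let $\mu_j$ be its agreement with $r_j$. Then $\|F\|\le0$ and $\sum_j\mu_j\ge L-t$. If $n>n_0$, assume the conclusion of Lemma~\ref{lm:false}. We show that $f/g$ is recorded.

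Follow the run that starts with $s_j=\chi\lfloor\mu_j/\chi\rfloor$ at heavy positions. These values never change, and
\begin{equation}\label{eq:heavy}
s_j\le\mu_j\ \text{ for heavy }j,\qquad
\sum_{j\text{ heavy}}(\mu_j-s_j)\le n_0(\chi-1)\le\eps L/4 .
\end{equation}

\emph{Few wrong digits are accepted.} At a light position, at most $(a_j-s_j)^+$ flagged digits are fixed. So, by Lemma~\ref{lm:sound}, a round increases $(s_j-a_j)^+$ by at most the number of flagged random digits at $j$. Throughout the $I$ rounds we therefore have $\sum_{j\text{ light}}(s_j-a_j)^+\le\eps L/4$. Since $\mu_j\ge a_j^0$, it follows that
\begin{equation}\label{eq:b}
b:=\sum_j(s_j-\mu_j)^+\le t_u+\eps L/4 .
\end{equation}

\emph{There is always a close vector.} At the start of any round, put $\Lambda=\prod_jT_j^{(s_j-\mu_j)^+}$. Then $\Lambda F\in E_s$ and $\|\Lambda F\|\le b$. Write $\Lambda F=\bG U$, and put $k_i=b-\|G_i\|$. By \eqref{eq:red} and \eqref{eq:G},
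\[
\partial u_i\le k_i,\qquad k_1-k_2=\Delta,\qquad k_1+k_2=2b-|s|+L-N-1 .
\]
By \eqref{eq:res}, $\mu_j'\ge(\mu_j-s_j)^+$ at active positions. At light positions that are not active, $(\mu_j-s_j)^+=0$. With \eqref{eq:heavy}, this gives
\[
\sum_{j\text{ active}}\mu_j'\ \ge\ \sum_j(\mu_j-s_j)^+-\frac{\eps L}4\ \ge\ L-t-|s|+b-\frac{\eps L}4 .
\]
Using \eqref{eq:b} and the hypothesis $t+t_u\le N-\eps L$, we get
\[
\sum_{j\text{ active}}\mu_j'-(k_1+k_2)\ \ge\ N-t-b-\frac{\eps L}4\ \ge\ \frac{\eps L}2 .
\]
So $U$ is close.

\emph{The center is recorded.} If $u_2=0$ in some round, then $\Lambda F=u_1G_1$, and that round records $f/g$. When $n\le n_0$, no position is active. Then $k_1+k_2<0$, so $k_2<0$ and $u_2=0$ in the first round. When $n>n_0$, suppose that $u_2\ne0$ in all $I$ rounds. Lemma~\ref{lm:progress} gives $|s|\ge I\Gamma/(2\kappa)>L$ at the end, contradicting $s\in\cS$.

\emph{The failure probability.} The recorded center is returned unless another admissible fraction lies within distance $t$ of $\bR$. By Lemmas~\ref{lm:unique} and~\ref{lm:false},
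\[
\Pf\le\tau Q^{-\eps L}+Q^{-c_0L/2}.
\]
If $Q\ge2^{2/\eps}$, then $\tau\le2^L\le Q^{\eps L/2}$. Otherwise $n<2^{2/\eps}$, and $\tau\le(L+1)^n=O_\eps(Q^{\eps L/2})$. The theorem follows with $c=\min(\eps,c_0)/2$.
\end{proof}

\section{The case of large characteristic}\label{sec:list}

In large characteristic, the subspace $\cN$ yields a differential equation whose admissible solutions can be enumerated.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
If $L\le\max(B,16W/\eps)$, we enumerate all admissible fractions. So assume that $L$ is larger. The characteristic $p$ then satisfies $Q\ge p\ge L>B$.

\emph{A differential equation.} Perform Steps A and B with $s=0$, treating every position as active and taking a permutation matrix for $\bG$. The proof of Lemma~\ref{lm:short} does not use that active positions are light, so the lemma applies. Let $y=f/g$ be admissible and within distance $N-\eps L$ of $\bR$. Its total agreement is at least $L-N+\eps L$. So $\bG^{-1}(f,g)$ is close, with $k_i=-\|G_i\|$ and $k_1+k_2=L-N-1$. In particular, if $\nu$ does not exist, the list is empty.

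Otherwise, compute by Cramer's rule a nonzero linear form that vanishes on $\cN$ and has polynomial coefficients of degree $O_\eps(L)$. It defines a nonzero polynomial $P$ of degree $B$ on $\cJ^2$, whose arguments we order as $(f,g)$. By Lemma~\ref{lm:short} and (J4), $P(H\hat f,H\hat g)=0$ for all $H\in\cJ$. Since $\hat g$ is a unit, $P(H\hat y,H)=0$ for all $H\in\cJ$.

The polynomial $P(HY,H)$ in the coordinates of $H,Y\in\cJ$ is nonzero, because $(HY,H)$ runs through all pairs whose second entry is a unit. View it as a polynomial in the coordinates of $H$, and choose a nonzero coefficient $P_0\in K[x][Y_0,\dots,Y_W]$. It has degree at most $B$ in the $Y_k$ and $O_\eps(L)$ in $x$. Every fraction $y$ as above satisfies
\[
P_0[y]:=P_0(x,y^{[0]},\dots,y^{[W]})=0 .
\]

\emph{Its solutions.} As long as $P_i$ involves some $Y_k$, let $Y_{d_i}$ be its variable of largest index, and let $P_{i+1}$ be its derivative with respect to $Y_{d_i}$. This derivative is nonzero, since $p>B$. After at most $B$ steps we reach a nonzero polynomial in $x$ alone. So for each solution $y$ there is an $i$ with $P_i[y]=0$ and $P_{i+1}[y]\ne0$. Put $d=d_i$.

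The functions $g$ and $P_{i+1}[y]$ have $O_\eps(L)$ zeros and poles. As $Q\ge L$, a fixed extension $K'$ of $K$ of degree $O_\eps(1)$ contains a point $\xi$ that avoids them. Expand $y=\sum_kc_k(x-\xi)^k$. For $k\ge1$, the coefficient of $(x-\xi)^k$ in $P_i[y]$ equals
\[
\binom{k+d}{d}P_{i+1}(\xi,c_0,\dots,c_d)\,c_{k+d}
+\big(\text{a polynomial in }c_0,\dots,c_{k+d-1}\big).
\]
The factor in front of $c_{k+d}$ is nonzero when $k+d<L\le p$. Hence $c_0,\dots,c_d$ determine the first $L$ coefficients of $y$. Since $L\ge d_f+d_g-1$, Pad\'e approximation then gives $y$.

We try all choices of $i$, $\xi$ and $c_0,\dots,c_d\in K'$, and keep the code words within the required distance. This takes $Q^{O_\eps(1)}$ operations.

Finally, if $t\le N-\eps L$, the center of a hybrid distribution is always in the list. It is the only closest element unless the event of Lemma~\ref{lm:unique} occurs, which gives the stated bound.
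\end{proof}

\end{document}
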